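# The Boundary Term Can Be Learned: Clipped Score Matching Reverses Reflected Diffusion Without Reflection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reflected diffusion models trained with no boundary term and sampled with no reflection. The only change to implicit score matching is to clip the per-sample loss from below at a level $-M$. We work on a bounded Lipschitz domain, with no-flux marginals that are bounded above and below and regular in time. The clipped problem is dual to an obstacle problem, whose solution gives the true score away from the boundary and an inward barrier near it. There is a sharp threshold: every minimizing sequence keeps the unreflected reverse path inside the domain, with probability tending to one, if and only if $M$ is at least four times the principal Dirichlet eigenvalue of each component. Above the threshold the score error of such a sequence diverges. Nevertheless, the total variation error to the early-stopped target is bounded by the initialization error, four times the square root of the excess loss, and a bias that vanishes as $M\to\infty$. The same bound holds under any repair rule. On convex bodies with constant diffusion, Ornstein–Uhlenbeck drift and arbitrary data, a polynomial clipping level, Lipschitz constant and number of Euler steps suffice. The guarantees are in terms of excess loss; we do not bound network size or optimization cost.

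## 1 Introduction

A reflected diffusion model treats the boundary of its domain twice. In training, implicit score matching (ISM) produces a surface integral that has to be weighted away, estimated, or fixed by the architecture. In sampling, infeasible proposals have to be repaired. Both treatments need explicit geometry, such as normals, distances or projections.

Wang and Kanamori (2026) ask whether the boundary term should be learned. Their approach is to impose it: they identify the conormal trace dictated by the no-flux condition and build it into the network, with an exact representation theorem on boxes. Their experiments contain a curious exception. The baseline that ignores the boundary has the least leakage on the three-component simplex, and the least projection displacement in their unrepaired isotropic controls. Its objective is unbounded below, so it has no population minimizer to analyze.

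This suggests that the omitted surface integral carries useful information, since it rewards fields that point inward at the boundary. We show how to use that reward. Replace the per-sample ISM loss $H(s)$ by $\max\{H(s),-M\}$ and change nothing else. The reward is then collected in a thin layer, where the field becomes a barrier strong enough to take over the role of reflection. Neither the loss nor the reverse dynamics refers to the domain.

The resulting field is a poor score in the usual sense, because its Fisher divergence from the true score is infinite. Bounds in terms of that divergence therefore say nothing. We analyze the sampler through the forward probability flux, and the no-flux condition enters at exactly this point.

**Contributions.** Under the regularity condition of Section 3.1, we identify what clipped ISM learns (Propositions 1–2) and find the exact level at which it learns to confine the sampler (Theorem 1). We prove a total variation guarantee on Lipschitz domains, including nonconvex and disconnected ones, with state-dependent anisotropic diffusion and any repair schedule (Theorem 2). On convex bodies with constant diffusion and Ornstein–Uhlenbeck drift, we make it polynomial for arbitrary data (Theorem 3).

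**Related work.** Score matching (Hyvärinen 2005) has been adapted to bounded supports through weights that vanish at the boundary (Liu, Kanamori, and Williams 2022; Yu, Drton, and Shojaie 2022) or through samples of the boundary (Williams and Liu 2023). Reflected models use geometric losses or parametrizations and a reflected sampler (Lou and Ermon 2023; Fishman et al. 2023; Nordenhög and Sharma 2025); Holk, Strauch, and Trottner (2026) give statistical guarantees on the cube. Other methods supply a known barrier (Fishman et al. 2023; Gadginmath, Allibhoy, and Pasqualetti 2026) or schedule the repairs (Trupin and Xue 2026).

The closest repair-free result is due to Cont (2026), who shows that the probability-flow ODE with the exact score remains confined under regularity assumptions. Our sampler is stochastic, and its guarantee depends on the training loss. Standard guarantees for stochastic samplers assume a small Fisher divergence (Chen et al. 2023; Benton et al. 2024), which fails here.

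Several ingredients are classical. The variational formula for Fisher information and least informative densities go back to Huber (1964, 1974). The link with Dirichlet eigenvalues is that of Donsker and Varadhan (1975). Hinge duality is familiar from conditional value-at-risk (Rockafellar and Uryasev 2000). That diffusions with logarithmic-gradient drift avoid the zeros of their density is known from Meyer and Zheng (1985). We are not aware of an earlier use of clipping to learn a boundary, or of the resulting sampling guarantees.

## 2 Preliminaries and Problem Statement

### 2.1 Reflected diffusion and implicit score matching

Let $G\subset\mathbb R^d$ be a bounded open set with Lipschitz boundary and components $G_1,\dots,G_k$. The drift $b$ and the symmetric, uniformly elliptic tensor $A$ are time-independent and smooth on $\mathbb R^d$, and are bounded together with their derivatives. Only their values near $\bar G$ matter. Write $b^{\rm eff}=b-\nabla\cdot A$ and $|z|_A^2=z^\top Az$.

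The forward process has drift $b$, covariance $2A$ and conormal reflection. On $I=[t_0,T]$, with $t_0>0$, its density, score and flux in $G$ are
$$\rho_t,\qquad s^\star_t=\nabla\log\rho_t,\qquad J_t=\rho_t\,(b^{\rm eff}-As^\star_t).$$
We extend $\rho$, $\partial_t\rho$ and $J$ by zero outside $G$. Since $G$ is Lipschitz, $H^1_0(G)$ consists of the functions in $H^1(\mathbb R^d)$ that vanish almost everywhere outside $G$.

Candidate fields belong to $\mathcal S=C_c^\infty(I\times\mathbb R^d;\mathbb R^d)$. Any smooth network qualifies after a cutoff away from $\bar G$. The per-sample ISM loss and the Fisher divergence are
$$H(s)=|s|_A^2+2\nabla\cdot(As),\qquad \mathcal D_A(s,s^\star)=\int_I\!\int_G\rho_t\,|s_t-s^\star_t|_A^2 .$$

### 2.2 Problem statement

Given $s\in\mathcal S$ and an initial law $q$, the unreflected sampler is
$$dY_\tau=\bigl[\nabla\cdot A-b^{\rm eff}+2As_{T-\tau}\bigr](Y_\tau)\,d\tau+\sqrt{2A(Y_\tau)}\,dW_\tau,\qquad Y_0\sim q,$$
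for $0\le\tau\le T-t_0$. Let $Y_{\rm end}$ be its endpoint, and let $\Omega$ be the event that the whole path stays in $\bar G$. Define
$$\mathrm{Leak}(s)=\mathbb P(\Omega^c),\qquad \mathrm{Err}(s)=\sup_{B\text{ Borel}}\bigl[\rho_{t_0}(B)-\mathbb P(Y_{\rm end}\in B,\ \Omega)\bigr].$$

A *repaired sampler* is any process $\widetilde Y$ that equals $Y$ on $\Omega$. This includes reflection in any direction, periodic folding or projection, and no repair at all. Directly from the definition,
$$\mathrm{Leak}(s)\le\mathrm{Err}(s),\qquad \mathrm{TV}\bigl(\mathrm{Law}(\widetilde Y_{\rm end}),\rho_{t_0}\bigr)\le\mathrm{Err}(s).$$
The task is to make $\mathrm{Err}$ small by minimizing a loss that uses only forward samples $(t,X_t)$ and the tensor $A$.

## 3 Clipped Score Matching

For $M>0$, define the clipped loss and its excess by
$$\boxed{\ \mathcal L_M(s)=\int_I\mathbb E_{\rho_t}\max\{H(s_t),-M\}\,dt,\qquad \mathcal E_M(s)=\mathcal L_M(s)-\inf_{\mathcal S}\mathcal L_M .\ }$$
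This loss is convex in $s$ and bounded below, as is its empirical version.

### 3.1 Standing assumptions

**Assumption 1.** The density $\rho$ is smooth on $I\times G$ and lies between two positive constants. Moreover $|\partial_t\log\rho|\le\Lambda<\infty$, $\sup_t\|\rho_t\|_{H^1(G)}<\infty$, and the weak no-flux condition holds:
$$\int_G\zeta\,\partial_t\rho_t=\int_GJ_t\cdot\nabla\zeta\qquad\text{for all }\zeta\in H^1(G),\ t\in I. \tag{1}$$

No continuity of the score at edges or corners is required. The boundedness and positivity conditions are the usual positive-time properties of Neumann problems on Lipschitz domains when every component carries mass (Nittka 2011; Arendt, ter Elst, and Glück 2020). Theorem 3 verifies the assumption directly in its setting.

### 3.2 What the clipped loss learns

Put $\kappa^2=M/4$ and
$$\mathcal W(\phi)=\int\bigl(|\nabla\phi|_A^2-\kappa^2\phi^2\bigr),\qquad \mathcal K(f)=\{\phi\in H^1(\mathbb R^d):0\le\phi\le f\}.$$
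The energy $\mathcal W$ has a greatest minimizer $\phi_t$ on $\mathcal K(\sqrt{\rho_t})$ (Lemma S1). Set
$$\mu_t=\phi_t^2,\qquad s^M_t=\nabla\log\mu_t,$$
with $s_t^M=0$ where $\mu_t=0$. Thus $\mu_t$ is a part of $\rho_t$ that vanishes at the boundary. It trades retained mass against Fisher information.

**Proposition 1 (Duality).** *Under Assumption 1, every $s\in\mathcal S$ satisfies*
$$\boxed{\ \int_I\!\int\mu_t\,|s_t-s^M_t|_A^2\le\mathcal E_M(s).\ }$$
(Proof in Appendix A.2.)

**Proposition 2 (Exactness in the interior).** *Under Assumption 1, for each compact $C\subset G$ there is $M_C<\infty$ such that $M\ge M_C$ implies $\mu_t=\rho_t$ a.e. on $C$ for all $t\in I$. In that case*
$$\int_I\!\int_C\rho_t\,|s_t-s^\star_t|_A^2\le\mathcal E_M(s).$$
(Proof in Appendix A.3.)

Clipping therefore introduces no bias on $C$ once $M\ge M_C$.

**Example.** Take the uniform density on $(-1,1)$, with $A=1$, $b=0$ and $M\ge\pi^2$. Put $z=1-|x|$. Then
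$$s^M(x)=-\operatorname{sign}(x)\sqrt M\cot\bigl(\sqrt M z/2\bigr)\quad\text{for }z<\pi/\sqrt M,$$
and $s^M=0=s^\star$ elsewhere. Appendix A.3 verifies this. Near the boundary the reverse drift is about $4/z$ inward. This is the drift of a time-scaled five-dimensional Bessel process, which never reaches zero.

### 3.3 The threshold for learning the wall

Let $\lambda_1(U)$ be the principal Dirichlet eigenvalue of $-\nabla\cdot(A\nabla)$ on $U$, and define
$$\boxed{\ M_*=4\max_j\lambda_1(G_j).\ }$$

**Theorem 1 (Sharp threshold).** *Let Assumption 1 hold, and let $q$ have a positive density on $G$ and no mass elsewhere.*

1. *If $M\ge M_*$, every sequence with $\mathcal E_M(s^n)\to0$ satisfies $\mathrm{Leak}(s^n)\to0$ and $\mathcal D_A(s^n,s^\star)\to\infty$.*
2. *If $M<M_*$, some sequence with $\mathcal E_M(s^n)\to0$ has $\inf_n\mathrm{Leak}(s^n)>0$.*

(Proof in Appendix A.4.)

The threshold depends on neither the data nor the drift. On $[-1,1]^d$ with identity diffusion it equals $\pi^2d$. Feasibility needs no limit in $M$: any fixed level at or above the threshold is enough.

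## 4 Sampling Without Repair

### 4.1 A bound through the forward flux

Confinement alone does not give the right distribution, because a barrier could also block or redirect mass. The next result bounds this effect by the cost of moving the forward flux out of the barrier layer.

Call $(C,\Psi)$ *admissible* if:

- $C\subset G$ is Borel, and $\mu_t=\rho_t$ a.e. on $C$ for all $t$;
- $\Psi\in L^2(I\times\mathbb R^d;\mathbb R^d)$ vanishes outside $I\times C$, and its distributional divergence in $x$ is integrable.

With $\varepsilon_C=\sup_t\rho_t(G\setminus C)$, put
$$\beta(C,\Psi)=(1+4\Lambda T)\,\varepsilon_C+\|\partial_t\rho+\nabla\cdot\Psi\|_{L^1}+2\Bigl(\int_I\!\int_G\frac{|\Psi-J|^2_{A^{-1}}}{\rho}\Bigr)^{1/2}.$$

**Proposition 3 (Flux bound).** *Under Assumption 1, for every admissible pair, every $q$ and every $s\in\mathcal S$,*
$$\mathrm{Err}(s)\le\mathrm{TV}(q,\rho_T)+4\sqrt{\mathcal E_M(s)}+\beta(C,\Psi).$$
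(Proof in Appendix A.5.)

### 4.2 Lipschitz domains

Let $\beta_M=\min\{1,\inf\beta(C,\Psi)\}$, where the infimum is over admissible pairs. It depends on neither $s$ nor $q$.

**Theorem 2 (Repair-free sampling).** *Under Assumption 1, for every $q$ and every $s\in\mathcal S$,*
$$\boxed{\ \mathrm{Err}(s)\le\mathrm{TV}(q,\rho_T)+4\sqrt{\mathcal E_M(s)}+\beta_M,\qquad \lim_{M\to\infty}\beta_M=0.\ }$$
(Proof in Appendix A.6.)

The bound involves no Lipschitz constant or boundary value of $s$. It covers all repaired samplers at once, including coordinate folds that do not follow the conormal direction. The no-flux condition is what makes $\beta_M$ vanish, since it allows $J$ and its divergence to be approximated by fields of compact support.

### 4.3 Convex bodies

For the identity tensor, the Euler chain with step $h$ dividing $T-t_0$ is
$$\widehat Y_{j+1}=\widehat Y_j+h\,(2s_{T-jh}-b)(\widehat Y_j)+\sqrt{2h}\,\xi_j,\qquad \widehat Y_0\sim q,$$
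with independent standard Gaussian $\xi_j$. Define $\mathrm{Err}^h$ like $\mathrm{Err}$, with $\Omega$ the event that all iterates lie in $\bar G$.

**Theorem 3 (Polynomial guarantee).** *Let $G$ be convex with $B(0,r)\subset G\subset B(0,R)$. Let $A$ be the identity and $b(x)=-\lambda x$ on $\bar G$, with $\lambda\ge0$. Let the data law on $\bar G$ be arbitrary, and put*
$$K=\frac{d+1}{R}+\frac{24R}{t_0}+\lambda R .$$
*Then Assumption 1 holds, and:*

1. *The bias satisfies $\beta_M\le40\,(TK^5R^3/r)^{1/2}\,M^{-1/4}$.*
2. *For each $\delta\in(0,1)$, some $s\in\mathcal S$ satisfies $\mathcal E_M(s)\le\delta$ and*
$$|s|+\|\nabla s\|+|\partial_ts|\le L\quad\text{on }I\times\bar G, \tag{2}$$
*where $L$ is at most a universal polynomial in $K,R,1/r,T,M,1/\delta$.*
3. *For any $s\in\mathcal S$ and $L$ satisfying (2), with $L'=2L+\lambda(1+R)$,*
$$\mathrm{Err}^h(s)\le\mathrm{Err}(s)+L'\sqrt{T\bigl(dh+(1+L'^2)h^2\bigr)} .$$

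(Proof in Appendices A.7–A.8.)

Any constant tensor $A$ reduces to this case through $x\mapsto A^{-1/2}x$, with $r$ and $R$ measured in the new coordinates. No constant depends on curvature, corner angles or the number of facets.

In particular, for a target accuracy $\varepsilon$, take $M$ polynomially large. Then there are fields with excess loss at most $\varepsilon^2$ and a polynomial bound $L$. Every such field gives $\mathrm{Err}^h\le\mathrm{TV}(q,\rho_T)+6\varepsilon$ with polynomially many unreflected Euler steps.

### 4.4 Finite samples

**Corollary 1 (Empirical minimization).** *Under Assumption 1, draw $n$ independent pairs $(t,X_t)$, with $t$ uniform on $I$ and $X_t\sim\rho_t$. Let $\hat s$ minimize the empirical clipped loss over a finite class $\mathcal H\subset\mathcal S$ on which $H(s)\le B$ on $I\times\bar G$, where $B\ge0$. With probability at least $1-\delta$,*
$$\mathcal E_M(\hat s)\le\min_{s\in\mathcal H}\mathcal E_M(s)+T(B+M)\sqrt{\frac{2\log(2|\mathcal H|/\delta)}{n}} .$$
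*There are growing classes of tanh networks for which $\mathcal E_M(\hat s)\to0$ almost surely, for each fixed $M$.*

(Proof in Appendix A.9.)

## 5 Discussion and Scope

**Theory.** The boundary term can be left to the network. The conormal trace of Wang and Kanamori (2026) remains essential, but only as a property of the forward flux. The learned field need not approximate the true score up to the boundary, and by Theorem 1 it cannot do so as training converges at a level $M\ge M_*$.

**The choice of stabilizer matters.** In the example of Section 3.2, replace clipping by the Jacobian penalty $\alpha\,\mathbb E(s')^2$. The Euler–Lagrange conditions are $s=\alpha s''$ and $\alpha s'(\pm1)=-1$, so
$$s(x)=-\frac{\sinh(x/\sqrt\alpha)}{\sqrt\alpha\,\cosh(1/\sqrt\alpha)}.$$
The potential $P(x)=2\int_0^xs$ takes values in $(-2,0]$. The mean exit time from $x$ is $\int_{|x|}^1\int_0^ye^{P(z)-P(y)}\,dz\,dy\le e^2/2$. Hence $\mathrm{Leak}\ge1-e^2/(2(T-t_0))$ for every $\alpha>0$. That penalty builds only a barrier of bounded height.

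**Limitations.** Forward noising, the initial law and the choice of $M$ still use the domain, and the forward reflection must be conormal. The target is $\rho_{t_0}$ rather than the data law. The excess loss is measured against all smooth fields, so the network must resolve the barrier. We bound the regularity needed for this, but not the network size or training time. The loss uses the exact divergence, since clipping a noisy trace estimate changes the objective. We do not claim that the exponents in Theorem 3 are optimal, and we report no experiments.

## Supplementary Material

## A Proofs

### A.1 The obstacle problem

**Lemma S1.** *Let $f\ge0$ be bounded, measurable and zero outside $G$. Then $\mathcal W$ has a greatest minimizer $\Phi[f]$ on $\mathcal K(f)$, and:*

*(a) $\Phi[cf]=c\,\Phi[f]$ for $c>0$, and $f\le f'$ implies $\Phi[f]\le\Phi[f']$.*

*(b) The function $\phi=\Phi[f]$ satisfies*
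$$\int\nabla\phi\cdot A\nabla\zeta\le\kappa^2\int\phi\zeta \tag{3}$$
*for all nonnegative $\zeta\in H^1(\mathbb R^d)$.*

*(c) If $\psi\in\mathcal K(f)$ satisfies (3) for all $\zeta\in\mathcal K(\psi)$, then $\psi\le\Phi[f]$.*

*Proof.* By Rellich's theorem and lower semicontinuity, the minimizers form a nonempty compact subset of $L^2$. The identity
$$\mathcal W(\phi\vee\psi)+\mathcal W(\phi\wedge\psi)=\mathcal W(\phi)+\mathcal W(\psi)$$
shows that the maximum of two minimizers is a minimizer. A minimizer of largest $L^2$ norm is therefore the greatest.

(a) Homogeneity is clear. Let $\phi=\Phi[f]$ and $\phi'=\Phi[f']$. Since $\mathcal W(\phi\wedge\phi')\ge\mathcal W(\phi)$, the identity gives $\mathcal W(\phi\vee\phi')\le\mathcal W(\phi')$. Hence $\phi\vee\phi'\le\phi'$.

(b) We have $(\phi-\epsilon\zeta)_+\in\mathcal K(f)$ and $(\phi-\epsilon\zeta)_-\le\epsilon\zeta$. Thus
$$\mathcal W(\phi)\le\mathcal W\bigl((\phi-\epsilon\zeta)_+\bigr)\le\mathcal W(\phi-\epsilon\zeta)+\kappa^2\epsilon^2\!\int\zeta^2 .$$
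Expand, divide by $\epsilon$, and let $\epsilon\downarrow0$.

(c) For $\theta\in\mathcal K(\psi)$, test with $\zeta=\psi-\theta^2/(\psi+\epsilon)$. Completing a square gives Picone's inequality
$$\nabla\psi\cdot A\nabla\bigl(\theta^2/(\psi+\epsilon)\bigr)\le|\nabla\theta|_A^2 .$$
Letting $\epsilon\downarrow0$ yields $\mathcal W(\psi)\le\mathcal W(\theta)$. So $\psi=\Phi[\psi]\le\Phi[f]$. ∎

Part (a) and Assumption 1 give $\mu_t\le e^{\Lambda|t-t'|}\mu_{t'}$ a.e. Fixing representatives at rational times, we obtain a version of $\mu$ that is Lipschitz in $t$, with
$$|\partial_t\mu|\le\Lambda\mu. \tag{4}$$
Since $\mathcal W(\phi_t)\le0$, the functions $\phi_t$ are uniformly bounded in $H^1$.

### A.2 Proof of Proposition 1

Fix $t$. For $0\le\mu\le\rho_t$, put $\mathcal I(\mu)=4\int|\nabla\sqrt\mu|_A^2$ if $\sqrt\mu\in H^1(\mathbb R^d)$, and $\mathcal I(\mu)=\infty$ otherwise. In the first case, integration by parts gives
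$$\int\mu H(s)=\int\mu\,|s-\nabla\log\mu|_A^2-\mathcal I(\mu) \tag{5}$$
for $s\in C_c^\infty$. These fields are dense in $L^2(\mu)$, so $\inf_s\int\mu H(s)=-\mathcal I(\mu)$.

The last formula also holds in the second case. Indeed, suppose the infimum is $-c>-\infty$. Scaling $s$ gives $|\int\mu\nabla\cdot(As)|^2\le c\int\mu|s|_A^2$. By the Riesz theorem, $\nabla\mu=\mu g$ in distributions for some $g\in L^2(\mu)$. Differentiating $\sqrt{\mu+\epsilon}-\sqrt\epsilon$ and letting $\epsilon\downarrow0$ shows that $\sqrt\mu\in H^1$.

Now put
$$Q_t(s)=\int\rho_t\,(H(s)+M)_+=\max_{0\le\mu\le\rho_t}\int\mu\,(H(s)+M).$$
The set of such $\mu$ is convex and weak-* compact. The integral is continuous and linear in $\mu$, and convex in $s$. The minimax theorem of Fan (1953) therefore allows us to exchange the maximum with an infimum over any convex set of fields. In particular,
$$v_t:=\inf_sQ_t(s)=\max_{0\le\mu\le\rho_t}\Bigl[M\!\int\mu-\mathcal I(\mu)\Bigr]=-4\mathcal W(\phi_t)\in[0,M]. \tag{6}$$
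Using $\mu_t$ in (5) gives
$$Q_t(s)\ge v_t+\int\mu_t\,|s-s_t^M|_A^2. \tag{7}$$

It remains to glue in time. Note that $Q_t\le e^{\Lambda|t-t'|}Q_{t'}$. Take a grid $(t_j)$ of mesh $\Delta$ and a smooth partition of unity $\chi_j$, with $\chi_j$ supported in $|t-t_j|\le\Delta$. Choose fields $s_j$ with $Q_{t_j}(s_j)\le v_{t_j}+\delta$. By convexity, $s_t=\sum_j\chi_j(t)s_j$ satisfies
$$Q_t(s_t)\le e^{2\Lambda\Delta}(v_t+\delta). \tag{8}$$
Since $\max\{H,-M\}=(H+M)_+-M$, it follows that $\mathcal E_M(s)=\int_I(Q_t(s_t)-v_t)\,dt$ for every $s\in\mathcal S$. Integrating (7) finishes the proof. ∎

### A.3 Proof of Proposition 2

Write $f=\sqrt{\rho_t}$. For a closed ball $\bar B(x_0,\delta)\subset G$, let
$$\theta=\bigl(1-|x-x_0|^2/\delta^2\bigr)_+,\qquad \psi=f\theta^2 .$$
Then $\psi\in\mathcal K(f)$ and $\psi$ is $C^{1,1}$. Inside the ball,
$$\nabla\cdot(A\nabla\psi)=\theta^2\nabla\cdot(A\nabla f)+4\theta\nabla\theta\cdot A\nabla f+2f\theta\,\nabla\cdot(A\nabla\theta)+2f|\nabla\theta|_A^2. \tag{9}$$

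Fix $\delta<\operatorname{dist}(C,\partial G)$. Since $|\nabla\theta|^2=4(1-\theta)/\delta^2$, there are constants $c_1,c_2>0$, uniform in $x_0\in C$ and $t\in I$, such that (9) is at least
$$f\,(c_1-c_2\theta)\ge-\frac{c_2^2}{4c_1}\,\psi .$$
If $\kappa^2\ge c_2^2/(4c_1)$, Lemma S1(c) gives $\phi_t\ge f\theta^2$ a.e. Taking the supremum over a countable dense set of centers gives $\phi_t=f$ a.e. on $C$. Their gradients then agree a.e. on $C$, and Proposition 1 applies. ∎

For the example of Section 3.2, consider $\psi=f\sin(\min\{\kappa z,\pi/2\})$. It satisfies (3), so $\phi\ge\psi$ and $\phi=f$ on $\{z\ge\pi/(2\kappa)\}$. On each remaining interval, $\mathcal W$ is strictly convex for fixed endpoint values, and $\psi$ is its critical point. Hence $\phi=\psi$.

### A.4 Proof of Theorem 1

The generator of the sampler at forward time $t$ is
$$\mathcal A_tw=\nabla\cdot(A\nabla w)+(2As_t-b^{\rm eff})\cdot\nabla w .$$
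Choose $V\in C_b^\infty(\mathbb R^d)$, $V\ge0$, whose zero set is exactly $\bar G$. For $F\in C_b^\infty$ with $0\le F\le1$ and $m\ge1$, let $u$ solve
$$\partial_tu=\mathcal A_tu-mVu,\qquad u_{t_0}=F. \tag{10}$$
The solution is smooth with bounded derivatives, and $0\le u\le1$. By the Feynman–Kac formula,
$$u_T(x)\to\mathbb E_x\bigl[F(Y_{\rm end})\mathbf 1_\Omega\bigr]\qquad\text{as }m\to\infty.$$
On $\bar G$ we have $(\partial_t-\mathcal A_t)u=0$ and $(\partial_t-\mathcal A_t)u^2=-2|\nabla u|_A^2$.

*Part 1: positivity.* The principal eigenfunction of $G_j$ is bounded and positive in $G_j$. Since $\kappa^2\ge\lambda_1(G_j)$, a small multiple of it satisfies Lemma S1(c). Hence $\mu_t>0$ a.e. in $G$.

*Part 1: leakage.* Take $F=1$ and $y=1-u$. Integrating by parts,
$$\frac d{dt}\int\mu y^2=\int y^2\partial_t\mu-2\int\mu|\nabla y|_A^2+\int\nabla\mu\cdot A\nabla y^2+\int\mu\bigl[2A(s-s^M)-b^{\rm eff}\bigr]\cdot\nabla y^2 .$$
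Inequality (3) with $\zeta=\phi y^2$ bounds the third term:
$$\int\nabla\mu\cdot A\nabla y^2\le2\int\nabla\phi\cdot A\nabla(\phi y^2)\le\frac M2\int\mu y^2 .$$
By Young's inequality, the last term is at most
$$2\int\mu|\nabla y|_A^2+4\int\mu|s-s^M|_A^2+\int\mu y^2|b^{\rm eff}|^2_{A^{-1}} .$$
Put $c=\Lambda+M/2+\sup_G|b^{\rm eff}|^2_{A^{-1}}$. Use (4), Grönwall's inequality, $y_{t_0}=0$ and Proposition 1, and then let $m\to\infty$. This gives
$$\int\mu_T(x)\,\mathbb P_x(\Omega^c)^2\,dx\le4e^{cT}\mathcal E_M(s).$$
Along a minimizing sequence, $\mathbb P_x(\Omega^c)$ therefore tends to zero in measure on $G$. Bounded convergence gives $\mathrm{Leak}(s^n)\to0$.

*Part 1: divergence of the score error.* By Proposition 1, $s^n\to s^M$ in measure on $I\times G$. By Fatou's lemma, it suffices to show that $s_t^M\notin L^2(G)$ for each $t$. If $s_t^M$ were square integrable, the functions $\log(1+\phi_t/\epsilon)\in H_0^1(G)$ would have gradients bounded in $L^2$ uniformly in $\epsilon$. Poincaré's inequality would then bound them in $L^2$. This is impossible, since they tend to infinity a.e. as $\epsilon\downarrow0$.

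*Part 2.* Choose $j$ with $M<4\lambda_1(G_j)$, and let $U_\epsilon$ be the open $\epsilon$-neighborhood of $\bar G_j$. As $\epsilon\downarrow0$, the normalized principal eigenfunctions of $U_\epsilon$ have a subsequential limit, weakly in $H^1$ and strongly in $L^2$. This limit vanishes outside $\bar G_j$, so it lies in $H_0^1(G_j)$. Hence $\lambda_1(U_\epsilon)\to\lambda_1(G_j)$.

Fix $\epsilon$ with $4\lambda_1(U_\epsilon)>M$, and let $\psi>0$ be the corresponding eigenfunction. The field $s^\circ=2\nabla\log\psi$ is smooth near $\bar G_j$, and there
$$H(s^\circ)=4\,\nabla\cdot(A\nabla\psi)/\psi=-4\lambda_1(U_\epsilon)<-M .$$
The components of $G$ have disjoint closures. We may therefore modify any minimizing sequence so that it equals $s^\circ$ near $\bar G_j$ and is unchanged on the other components. This cannot increase the clipped loss. By nondegeneracy, a path started in $G_j$ leaves $\bar G_j$, and hence $\bar G$, with positive probability. That probability does not depend on $n$. ∎

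### A.5 Proof of Proposition 3

We compare the sampler with the subprobability density
$$\nu_t=\mu_t^2/\rho_t .$$
It belongs to $H^1_0(G)$, being the product of bounded functions in $H_0^1(G)$ and $H^1(G)$. It satisfies
$$\nu\le\mu\le\rho,\qquad \nu=\rho\ \text{ on }C,\qquad \nabla\nu=\nu\,(2s^M-s^\star),\qquad |\partial_t\nu|\le3\Lambda\nu .$$

For smooth $w$, integration by parts gives
$$\int\nu\,\mathcal A_tw=\int\nu\,\bigl[2A(s-s^M)-J/\rho\bigr]\cdot\nabla w .$$
Since $\nu\Psi/\rho=\Psi$, we obtain, for a.e. $t$,
$$\frac d{dt}\int\nu w=\int\nu\,(\partial_t-\mathcal A_t)w+\int\nu\,e\cdot\nabla w+\int\sigma w, \tag{11}$$
where
$$e=2A(s-s^M)+\frac{\Psi-J}{\rho},\qquad \sigma=\partial_t\nu+\nabla\cdot\Psi .$$

Put $a^2=\int_I\int\nu|e|^2_{A^{-1}}$ and $S=\|\sigma\|_{L^1}$. Proposition 1 and the properties of $\nu$ give
$$a\le2\sqrt{\mathcal E_M(s)}+\Bigl(\int_I\!\int_G\frac{|\Psi-J|^2_{A^{-1}}}{\rho}\Bigr)^{1/2},\qquad S\le\|\partial_t\rho+\nabla\cdot\Psi\|_{L^1}+4\Lambda T\varepsilon_C .$$
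It therefore suffices to prove
$$\mathrm{Err}(s)\le\mathrm{TV}(q,\rho_T)+\varepsilon_C+2a+S.$$
We may assume $a,S\le1$, since $\mathrm{Err}\le1$.

Let $u$ solve (10), and put $N^2=\int_I\int\nu|\nabla u|_A^2$. Integrating (11) with $w=u^2$ gives
$$2N^2\le1+2aN+S,$$
so $N\le2$. Integrating (11) with $w=u$ then gives
$$\int\nu_{t_0}F-\int\nu_Tu_T\le aN+S\le2a+S .$$
Now use $\int(\rho_{t_0}-\nu_{t_0})\le\varepsilon_C$, $\nu_T\le\rho_T$ and $0\le u\le1$ to obtain
$$\int\rho_{t_0}F-\int u_T\,dq\le\varepsilon_C+2a+S+\mathrm{TV}(q,\rho_T).$$
Let $m\to\infty$. Regularity of finite Borel measures extends the bound from smooth $F$ to indicators. ∎

### A.6 Proof of Theorem 2

The inequality is Proposition 3, so only $\beta_M\to0$ remains. We use the standard description of fields with zero normal trace (Girault and Raviart 1986), and include its short proof.

We claim that $(J,-\partial_t\rho)$ lies in the $L^2(I\times G)$ closure of the pairs $(\Psi,\nabla\cdot\Psi)$ with $\Psi\in C_c^\infty((t_0,T)\times G;\mathbb R^d)$. Suppose $(Z,\zeta)$ is orthogonal to all these pairs. Then $Z=\nabla_x\zeta$ in distributions, so $\zeta\in L^2(I;H^1(G))$. By (1), $(Z,\zeta)$ is also orthogonal to $(J,-\partial_t\rho)$. This proves the claim.

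Since $\rho$ is bounded below, we can choose such a $\Psi$ making the last two terms of $\beta$ as small as we wish. Next choose a compact $C\subset G$ that contains the spatial support of $\Psi$ and has $\varepsilon_C$ small. By Proposition 2, the pair is admissible for every $M\ge M_C$. ∎

### A.7 Estimates on convex bodies

Work in the setting of Theorem 3. Let $\pi\propto e^{-\lambda|x|^2/2}\mathbf 1_G$ be the stationary density. Put $k_t=\rho_t/\pi$ and $\omega=\partial_t\log\rho$. Then $J/\rho=-\nabla\log k$.

**Lemma S2.** *Assumption 1 holds, and on $I\times G$,*
$$|s^\star|\le K,\qquad|\nabla\log k|\le K,\qquad|\omega|\le K^2,\qquad|\nabla\omega|\le K^3 .$$

*Proof.* The forward semigroup $P_t$ is symmetric in $L^2(\pi)$, with Dirichlet form $\int|\nabla u|^2d\pi$ on $H^1(G)$. We use Wang's Harnack inequality: for bounded $F\ge0$ and $\alpha>1$,
$$(P_tF(x))^\alpha\le P_t(F^\alpha)(y)\exp\frac{\alpha|x-y|^2}{4(\alpha-1)t}.$$
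It is due to Wang (1997). Li (2016) proves it for $\mathrm{RCD}(0,\infty)$ spaces, which include convex bodies with log-concave weights.

Take $\alpha=2$ and integrate in $y$. This gives $\|P_t\|^2_{2\to\infty}\le e^{2R^2/t}$. Hence the kernel $p_t$ with respect to $\pi$, and so also $k_t$, is at most $e^{4R^2/t}$.

Write $k_t=P_{t/2}k_{t/2}$ and $Z=8R^2/t-\log k_t\ge0$. The Harnack inequality gives
$$Z(y)\le\alpha Z(x)+\frac{\alpha|x-y|^2}{2(\alpha-1)t}.$$
Optimizing over $\alpha$ shows that $\sqrt Z$ is $(2t)^{-1/2}$-Lipschitz. Since $k_t\ge1$ somewhere, $\sqrt Z\le3\sqrt2R/\sqrt t$ everywhere. This bounds $k_t$ below and gives the Hamilton-type estimate
$$|\nabla\log k_t|\le6R/t .$$
Taking a point mass as the data law gives the same estimate for $p_t$ in either variable.

Write $\dot k$ for the time derivative. By symmetry,
$$\dot k_t(x)=\int p_{t/2}(x,y)\,\dot k_{t/2}(y)\,d\pi(y)=-\int\nabla_yp_{t/2}(x,y)\cdot\nabla k_{t/2}(y)\,d\pi(y).$$
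The second expression gives $|\dot k_t|\le(12R/t)^2k_t$. Differentiating the first in $x$ then gives $|\nabla\dot k_t|\le(12R/t)(24R/t)^2k_t$. The four bounds follow from $s^\star=\nabla\log k-\lambda x$ and $\omega=\dot k/k$.

Interior smoothness is parabolic regularity. Condition (1) holds because $k_t$ is in the domain of the generator. ∎

**Shrinking the domain.** For $\eta\in(0,1/2]$, put
$$\gamma=1-\eta,\qquad\varepsilon=3\eta KR,\qquad\rho'(x)=\gamma^{-d}\rho(x/\gamma).$$
By convexity, $\bar B(x,\eta r)\subset G$ for every $x\in\gamma G$. Since $d\le KR$, on $\gamma G$ we have
$$|\log(\rho'/\rho)|\le2\eta d+\eta KR\le\varepsilon. \tag{12}$$
Both $\rho_t$ and $\rho_t'$ are probability densities. Consequently
$$\rho_t(G\setminus\gamma G)\le\varepsilon,\qquad\|\rho_t-\rho_t'\|_{L^1}\le2\varepsilon. \tag{13}$$

### A.8 Proof of Theorem 3

**Part 1.** Take $\eta=4KR/(r\sqrt M)$ and $\varepsilon=3\eta KR$, and put
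$$z=TK^3R\,\varepsilon=\frac{12\,TK^5R^3}{r\sqrt M}.$$
If $z>1$, the claimed bound exceeds one. So assume $z\le1$. Since $TK^2\ge1$ and $KR\ge2$, we have $\varepsilon\le z\le1$ and $\eta\le1/6$.

*The set where $\mu=\rho$.* The forward equation reads $\partial_t\rho=\Delta\rho+\lambda d\rho+\lambda x\cdot\nabla\rho$. With Lemma S2 and $\lambda d\le K^2$, it gives $\Delta\rho/\rho\ge-3K^2$. For $f=\sqrt\rho$, therefore,
$$\frac{\Delta f}{f}-|s^\star|^2=\frac{\Delta\rho}{2\rho}-\frac54|s^\star|^2\ge-3K^2 .$$
Apply (9) with $x_0\in\gamma G$ and $\delta=\eta r$. Using $2\theta\nabla\theta\cdot s^\star\ge-|\nabla\theta|^2-\theta^2|s^\star|^2$, we find
$$\frac{\Delta\psi}{f}\ge-3K^2\theta^2+\frac{4-4(d+1)\theta}{\delta^2}\ge-\Bigl(3K^2+\frac{(d+1)^2}{\delta^2}\Bigr)\theta^2 .$$
The last bracket is at most $4K^2R^2/\delta^2=M/4$. As in Appendix A.3, $\mu_t=\rho_t$ a.e. on $C=\gamma G$.

*The flux.* Set $\Psi(t,x)=\gamma^{1-d}J(t,x/\gamma)$. Condition (1) says that $\nabla\cdot J=-\partial_t\rho$ in distributions on all of $\mathbb R^d$. Hence
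$$\nabla\cdot\Psi(x)=-\rho'(x)\,\omega(x/\gamma),$$
and $(C,\Psi)$ is admissible. By Lemma S2 and (13), at each time,
$$\|\partial_t\rho+\nabla\cdot\Psi\|_{L^1}\le2K^2\varepsilon+K^3\eta R\le3K^2\varepsilon. \tag{14}$$

To bound $\Psi-J$, we use that $J/\rho=-\nabla U$, where $U=\log k_t-\log k_t(0)$ is Lipschitz and $|U|\le KR$. Expanding the square and integrating by parts,
$$\int\frac{|\Psi-J|^2}{\rho}=\int\frac{|\Psi|^2}{\rho}-\int\frac{|J|^2}{\rho}-2\int U\,(\nabla\cdot\Psi+\partial_t\rho).$$
By (12) and a change of variables, $\int|\Psi|^2/\rho\le e^\varepsilon\gamma^2\int|J|^2/\rho$. Also $\int|J|^2/\rho\le K^2$. Together with (14), this gives
$$\int\frac{|\Psi-J|^2}{\rho}\le2K^2\varepsilon+6K^3R\varepsilon\le8K^3R\varepsilon .$$
Taking $\Lambda=K^2$, we conclude that
$$\beta_M\le\varepsilon+7TK^2\varepsilon+2\sqrt{8z}\le11\sqrt z .$$
Since $11\sqrt{12}<40$, Part 1 follows.

**Part 2.** Fix $t$ and a tolerance $\delta'\in(0,1)$. For each $0\le\mu\le\rho_t$ we construct a regular field $s$ with
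$$\int\mu\,(H(s)+M)\le v_t+\delta',$$
and then apply the minimax theorem. If $\mu=0$, take $s=0$.

Otherwise choose a new $\eta$ with $\varepsilon=3\eta KR\le1/2$, and a width $\ell>0$ with $K\ell\sqrt d\le\varepsilon/2$. Let $g_\ell$ be the centered Gaussian density with covariance $\ell^2$ times the identity. Define
$$\mu'(x)=\gamma^{-d}\mu(x/\gamma),\qquad\tilde\mu=\mu'*g_\ell,\qquad s(x)=\gamma\,\bigl[(\nabla\log\tilde\mu)*g_\ell\bigr](\gamma x).$$

*Regularity.* The measure $\mu'$ is supported in $\bar B(0,R)$. The derivatives of $\log\tilde\mu$ are given by the posterior mean and covariance of a Gaussian mixture. Hence, on $\bar G$,
$$|s|+\|\nabla s\|\le L_0:=(2R+1)/\ell^2+R^2/\ell^4 .$$
A cutoff away from $\bar G$ makes $s$ compactly supported without changing its loss.

*Loss.* A change of variables and Jensen's inequality give
$$\int\mu\,(H(s)+M)\le M\!\int\tilde\mu+\gamma^2\!\int\tilde\mu\,H(\nabla\log\tilde\mu)=M\!\int\tilde\mu-\gamma^2\mathcal I(\tilde\mu). \tag{15}$$
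If $\mathcal I(\tilde\mu)>4M$, this is at most $0\le v_t$. So assume $\mathcal I(\tilde\mu)\le4M$.

Let $\xi$ be standard Gaussian. By (12), Lemma S2 and the bound $\mathbb Ee^{c|\xi|}\le e^{c\sqrt d+c^2/2}$,
$$\tilde\mu\le e^\varepsilon\rho_t\,\mathbb Ee^{K\ell|\xi|}\le e^{2\varepsilon}\rho_t\quad\text{on }G.$$
Let $\chi=\min\{1,\,2\operatorname{dist}(\cdot,G^c)/(\eta r)\}$. Then $e^{-2\varepsilon}\chi^2\tilde\mu$ is a competitor in (6), so
$$M\!\int\chi^2\tilde\mu-\mathcal I(\chi^2\tilde\mu)\le e^{2\varepsilon}v_t .$$
Put $a_1=2\ell\sqrt d/(\eta r)$ and $a_2=4a_1/(\eta r)$. Chebyshev's inequality gives $\tilde\mu(\{\chi<1\})\le a_1^2$, and hence
$$\sqrt{\mathcal I(\chi^2\tilde\mu)}\le\sqrt{\mathcal I(\tilde\mu)}+a_2 .$$
Using $\gamma^2\ge1-2\eta$ and $v_t\le M$, we see that (15) is at most
$$v_t+(e^{2\varepsilon}-1)M+8\eta M+Ma_1^2+4\sqrt M\,a_2+a_2^2 .$$
Choose first $\eta$ and then $\ell$ inverse-polynomially small, independently of $\mu$ and $t$. The sum of the error terms is then at most $\delta'$, and $L_0$ is polynomial.

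*Conclusion.* The test fields with $|s|+\|\nabla s\|\le L_0$ on $\bar G$ form a convex set. By the minimax theorem, one of them satisfies $Q_t(s)\le v_t+2\delta'$. Glue these fields as in (8), using a partition of unity with $\sum_j|\chi_j'|=O(1/\Delta)$. The excess loss is at most $T[e^{2K^2\Delta}(M+2\delta')-M]$, and (2) holds with $L=O(L_0(1+1/\Delta))$. Inverse-polynomial choices of $\delta'$ and $\Delta$ prove Part 2.

**Part 3.** On $I\times\bar G$, the drift $2s+\lambda x$ is bounded by $L'$ and is $L'$-Lipschitz in each of $t$ and $x$. Extend it by composing with the Euclidean projection onto $\bar G$. This preserves those bounds and changes neither $\mathrm{Err}$ nor $\mathrm{Err}^h$.

By Girsanov's theorem, the relative entropy of the continuously interpolated Euler chain with respect to $Y$ is at most
$$\tfrac34\,TL'^2\,(h^2+L'^2h^2+2dh).$$
If the interpolated path stays in $\bar G$, so do all the iterates. Pinsker's inequality now gives the claim. ∎

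### A.9 Proof of Corollary 1

The per-sample loss takes values in $[-M,B]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all empirical means over $\mathcal H$ are within
$$(B+M)\sqrt{\log(2|\mathcal H|/\delta)/(2n)}$$
of their expectations. Multiplying by $2(T-t_0)$ gives the first claim.

Tanh networks with rational weights are dense in the $C^1$ norm on compact sets (Hornik, Stinchcombe, and White 1990), and $\mathcal L_M$ is continuous in that norm. Enumerate them, starting with the zero field. Let $\mathcal H_n$ consist of those among the first $n$ for which $H\le n^{1/4}$ on $I\times\bar B_0$, where $B_0$ is a fixed ball containing $G$. Every network eventually belongs to $\mathcal H_n$, so $\min_{\mathcal H_n}\mathcal E_M\to0$. Take $\delta=n^{-2}$ and apply the Borel–Cantelli lemma. ∎
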